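# Critical connectivity for asymptotically optimal consensus using iterate averaging under switching topologies

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much connectivity is needed for iterate averaging to attain the Cramér–Rao bound in consensus control with switching topologies. Each link transports mass using only its own noisy measurements. The noise is i.i.d. with a known regular density. The links know the underlying graph and share a clock and a random seed, but have no communication channel. The switching is unknown, independent of the noise and the seed, and need not be ergodic. It need only connect the network over windows of length $O(t^\delta)$. For $\delta<1/3$, we construct a nonlinear algorithm that reaches consensus and whose ordinary iterate average attains the centralized bound for every such switching signal. The exponent $1/3$ is sharp among algorithms that converge in mean square. If the average may be replaced by any link-local output, the sharp exponent is $1/2$ for networks of three or more nodes. On the complete graph with $r$ nodes, every linear link-local algorithm loses a factor of at least $r/10$ for some signal that is connected at all times.

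**Keywords:** Stochastic approximation; Consensus; Iterate averaging; Switching topology; Asymptotic optimality

## 1 Introduction

This paper studies the best accuracy that consensus control can achieve when the network changes unpredictably. In load balancing, platoon spacing and power sharing, each link measures the difference between its two end nodes with noise and transports some quantity between them. Links fail, recover and are replaced. We ask whether the network can still be as accurate as a central observer of all the measurements.

For a fixed topology, Yin, Wang, Sun, Casbeer, Holsapple and Kingston [1] treated this question with the averaging method of Polyak and Ruppert [2, 3]. Their first stage is a stochastic approximation (SA) algorithm, and their second stage averages its iterates. For Gaussian noise and matched gains, the limit covariance is the Cramér–Rao bound. They left switching topologies as an open direction.

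Convergence of noisy consensus algorithms under switching is well studied [4–6]. The closest work on optimal rates is by Chen, Wang, Chen and Yin [7]. They allow the network to be connected only over windows of length $O(t^\delta)$. For a related node-based SA protocol with open-loop gains, they show that $\delta=1/2$ is critical for consensus. They also show that the worst-case mean square rate is $t^{-(1-2\delta)}$ for $\delta<1/2$. This is an order of magnitude within one family of algorithms. Exact efficiency is known in distributed estimation [8, 9], but there the agents exchange messages without noise, and the switching affects communication rather than sensing.

**Difficulty caused by switching** For a fixed Laplacian $L$, averaging works because $L$ times the sum of the errors nearly cancels the sum of the noises. If $L$ varies, it cannot be taken out of the sum. Measurements from different periods then need matrix weights, and these depend on links that may have disappeared. The links active now may never have been active together with those that collected most of the information.

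Under the assumptions of Section 2.1, we prove the following.

1) If $\delta<1/3$ and $0<\gamma<1-3\delta$, there is a link-local algorithm whose state has mean square error $O(t^{-\gamma})$ and whose iterate average attains the Cramér–Rao bound of whichever signal occurs. If $\delta<1/2$ and $0<\gamma<1-2\delta$, the same holds with a modified average (Theorems 1 and 2).

2) Linear link-local algorithms can lose a factor proportional to the number of nodes, even for $\delta=0$ (Theorem 3).

3) The exponents $1/3$ and $1-3\delta$ cannot be improved. Neither can $1/2$ when there are at least three nodes (Theorem 4).

The algorithm uses the state as a communication medium. This idea goes back to Witsenhausen [10]; see [11] for quantization strategies, [12] for robots that signal by moving, and [13] for recent work. We also borrow flooding in dynamic graphs [14], quantized averaging [15], score-transformed observations [16], and the error feedback of sigma-delta modulation. The new difficulty is that the signals must outlive their senders, shrink to zero, and cancel from the average to within $o(t^{-1/2})$. The construction establishes what is attainable asymptotically. Its constants are far too large for practical use.

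Section 2 gives the algorithm and proves convergence. Section 3 proves efficiency and the converse results. Section 4 gives examples, and Section 5 concludes.

## 2 Algorithms

### 2.1 Networked observation and control

Let $\mathcal G$ be a connected graph with $r\ge2$ nodes and links $e=1,\dots,m$. For a link from $i$ to $j$, let $h_e$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. We call $h_e'x$ the *gap* of $e$. At time $t=1,2,\dots$, a set $E_t$ of links is active. An active link observes $y_{e,t}$ and then *moves* an amount $v_{e,t}$:
$$y_{e,t}=h_e'x_t+\xi_{e,t},\qquad x_{t+1}=x_t-\sum_{e\in E_t}h_ev_{e,t}.\tag{1}$$

The average $\beta$ of the states is conserved. Put $\tilde x_t=x_t-\beta\mathbb 1$ and $\theta=\tilde x_1$. Laplacians and their inverses act on $V=\mathbb 1^\perp$. Write $|x|_J=(x'Jx)^{1/2}$ and $L_{\mathcal H}=\sum_{e\in\mathcal H}h_eh_e'$, and let $L$ be the Laplacian of $\mathcal G$.

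The *signal* $\{E_t\}$ is deterministic and unknown. Random signals independent of the noise and of the seed below are covered by conditioning.

An algorithm is *link-local* if $v_{e,t}$ depends only on $e$, on $t$, on the activation times and measurements of $e$ up to $t$, and on a *seed*. The seed is a random sequence, independent of the noise, given to all links in advance. A *link-local output* has the form $\hat x_t=x_1-\sum_eh_ef_{e,t}$, where $f_{e,t}$ depends only on what $e$ knows before time $t$. One such output is the iterate average
$$\bar x_t=\frac1t\sum_{s=1}^tx_s .$$

**A1)** There is a $T$ such that, for every $t$, the links active during $[t,t+Tt^\delta)$ connect all nodes.

**A2)** The $\xi_{e,t}$ are i.i.d., with mean zero, all moments finite, and a positive $C^3$ density $f$. The score $\psi=-f'/f$ has bounded first and second derivatives.

Condition A1) is the extensible joint connectivity of [7]. The algorithm may depend on $\mathcal G$, $f$ and $\delta$, but not on $T$. We choose units so that the Fisher information of $f$ is one. Then $E\psi(\xi)=0$ and $E\psi'(\xi)=E\psi(\xi)^2=1$. Define
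$$J_t=\sum_{s<t}L_{E_s},\qquad \zeta_t=-J_t^{-1}\sum_{s<t}\sum_{e\in E_s}h_e\psi(\xi_{e,s}).$$
For $\delta<1$ and large $t$, we have $ct^{1-\delta}I\preceq J_t\preceq CtI$. Thus $J_t^{1/2}\zeta_t$ has covariance $I$, has bounded moments of all orders, and converges in distribution to $N(0,I)$. The *risk ratio* of an output is
$$\mathcal R(\hat x)=\limsup_{t\to\infty}\ \sup_{|\theta|\le1}\frac{E|\hat x_t-\beta\mathbb 1|^2}{\operatorname{tr}J_t^{-1}} .$$

**Lemma 1** Assume A2). There are a prior for $\theta$ on the unit ball and a constant $c_0$ such that every function $\hat\theta$ of the seed and of the measurements before time $t$ satisfies
$$E(\theta-\hat\theta)(\theta-\hat\theta)'\succeq(J_t+c_0I)^{-1}.$$
Hence, under A1) with $\delta<1$, every output has $\mathcal R\ge1$, even for a centralized algorithm.

**Proof** Given the seed, the moves are functions of the measurements. The data are therefore equivalent to $\{h_e'\theta+\xi_{e,s}:e\in E_s,\ s<t\}$, whose Fisher information is $J_t$. Apply the van Trees inequality [17] with a smooth radial prior of finite Fisher information. Every output error has the form $\theta-\hat\theta$. □

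### 2.2 Algorithms

There are two versions. In version (a), fix $0<\gamma<\gamma'<1-3\delta$. In version (b), fix $0<\gamma<\gamma'<1-2\delta$.

**Idea of the construction** We split the error into a lattice part $k$ and a much smaller part $z$. The digits of $k$ store a few bits, which is enough to simulate a central coordinator. The coordinator drives $z$ by a recursive Newton scheme. A link can measure its gap in $z$ without knowing what the others have done, because $k$ disappears modulo the lattice spacing. Finally, an integral controller steers the running sum of $k$ so that the average of the whole error follows the current value of $z$.

**Parameters** *Epoch* $g$ is the interval $[n,2n)$, where $n=2^g$. In it, put
$$\Lambda=2^{\lfloor\kappa g\rfloor},\quad q=2^{-\lfloor\gamma'g/2\rfloor},\quad \nu=\Lambda^4/q^2,\quad \ell=\nu\Lambda2^{\lfloor\delta g\rfloor},\quad\omega=\Lambda^{1/20},$$
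$$W=\Lambda^{C_0},\quad Z=(8W)^m,\quad a_1=\Lambda q,\quad a_2=Za_1,\quad a_3=\Lambda a_2,\quad a_4=\Lambda Za_3,$$
$$b=a_4\ell,\qquad D=\lfloor n^{1-\delta}/(\ell\Lambda^8)\rfloor .$$
The integer $C_0$ depends only on $\mathcal G$ and is specified below. Up to fixed powers of $\Lambda$, the numbers $a_4$, $b$ and $D$ equal $n^{-\gamma'/2}$, $n^{\gamma'/2+\delta}$ and $n^{1-2\delta-\gamma'}$. We can therefore choose $\kappa>0$ so small that, for large $g$,
$$q\le\Lambda^{-2},\quad a_4\le n^{-\gamma/2},\quad\Lambda^{10}b\le n^{1/2-c},\quad D\ge2,\tag{2}$$
and, in version (a),
$$n^{(1+\delta)/2}\le Db.\tag{3}$$

The links are idle for a fixed number of initial epochs. All estimates below are for large $g$. The constants $c,C>0$ in the analysis may depend on $T$ and on a bound for $|\theta|$, but those in the algorithm do not. We write $[y]$ for the nearest integer, taken componentwise, and $\langle y\rangle_a$ for the residue of $y$ modulo $a$ in $[-a/2,a/2)$.

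**Slots and words** The epoch is divided into *slots* of length $\ell$. A link is *heavy* in a slot if it is active there at least $(2m+1)\nu$ times. It groups its first $(2m+1)\nu$ measurements into $2m+1$ batches of size $\nu$. To *read* a function, it takes the median of that function over the batch means. It moves at most once in the slot, on completing the last batch. Other links do not move.

In a *cleaning slot with unit $a$*, each heavy link moves $a[\eta y/a]$, where $y$ is its reading and $\eta>0$ is a small constant.

Link $e$ *writes* a word $w_e\in\{1,\dots,W\}$ at scale $a$ by moving $aw_e(8W)^{e-1}$. The words of one slot change the gap of a link $e_0$ by
$$-a\sum_e(h_{e_0}'h_e)w_e(8W)^{e-1}.\tag{4}$$
This has modulus at most $2aZ/7$. Its digits lie in $[-2W,2W]$, so it determines the names and words of all writers that share a node with $e_0$.

An *exchange* has four steps.

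- **S1.** Run $g^2$ cleaning slots with unit $a_2$, reading the batch means themselves.
- **S2.** In one slot, each heavy link reads $[\langle\cdot\rangle_{a_2}/a_1]$ to obtain the words at scale $a_1$. It also reads $\langle\cdot\rangle_{a_3}$, its *gap reading*. It writes a word at scale $a_3$ and may add a *fine move* of size $O(q)$.
- **S3.** Run $g^2$ cleaning slots with unit $q$, reading $\langle\cdot\rangle_{a_3}$.
- **S4.** In one slot, each heavy link reads $[\langle\cdot\rangle_{a_3Z}/a_3]$ to obtain the words at scale $a_3$. It writes a word at scale $a_1$ and may add a *push* of $\pm a_4$.

In the first exchange of an epoch, S1 and the word reading in S2 use the parameters of the previous epoch.

**The coordinator** A *call* consists of $r$ exchanges. Its *participants* are the links that are heavy in its first S2 slot. A word encodes a table with at most one row $(e,\sigma,\text{report})$ for each link $e$, where $\sigma$ ranges over a finite set.

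A participant merges the tables it reads. It computes a new $\sigma$ from the $\sigma$ in the first row, the names and reports in all rows, the clock and the seed. It then acts and writes a table containing only its own new row. In the other writing slots of the call, each heavy link writes the union of the tables it reads.

Lemma 4 will show that all participants obtain the same $\sigma$. We therefore describe $\sigma$ as the memory of a *coordinator*, which is visible to the participants and receives their reports.

**Executing a displacement** Suppose that the coordinator's memory determines a vector $u\in V$ with $|u|=O(q)$. It *executes* $u$ in $10Kg$ calls, where $K$ is a constant. The unit $\lambda$ starts at $q$ and is halved after every $K$ calls. If $\varrho$ is the part of $u$ not yet realized, each participant makes the fine move $-\lambda[h_e'\varrho/(2m\lambda)]$.

For a connected spanning set $\mathcal H$ of participants, $\varrho$ becomes $(I-L_{\mathcal H}/2m)\varrho+O(\lambda)$. Taking $K$ large gives $|\varrho|=O(\lambda)$ throughout. Since $\varrho-u\in\lambda\mathbb Z^r$, storing $\varrho$ requires only a bounded integer vector. The fine moves displace the state by $u+O(n^{-10})$. If $u=0$, they all vanish.

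**Sessions** The seed marks each slot independently with probability $\Lambda^{-2}$. A *session* starts at a marked slot if none of the preceding $\Lambda^2$ slots of the epoch is marked and the session fits within the epoch. It consists of one *reporting call* and one execution, so it lasts $O(g^3)\le\Lambda$ slots. Unless stated otherwise, it executes $u=0$.

The first S2 slot of a session is its *reporting slot*. For the $j$th session of the epoch, let $t_j$ be the first instant of this slot and $\mathcal H_j$ its set of heavy links. Put $\tau_j=t_{j+1}-t_j$. The time outside sessions consists of *pauses*, in which nothing moves. An activation of $e$ is *usable* if it lies in a pause slot in which $e$ is heavy.

The sessions perform three tasks.

*Task 1: test.* The coordinator stores a flag and positive integers $N_e$. Put $\hat J=\sum_eN_eh_eh_e'$. All other data of the coordinator and the links are cleared when an epoch begins.

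Let $p(N)$ be the largest power of two not exceeding $\max(1,N/\Lambda)$. Call $N$ *admissible* if $p(N)$ divides $N$. Admissibility is preserved by $N\mapsto N+p(N)$ and by passing to the next epoch. There are $O(\Lambda g)$ admissible numbers up to $2n$.

In the first session, each participant reports its gap reading modulo $q$, rounded to a multiple of $q/\Lambda^2=\nu^{-1/2}$. The coordinator finds the $\hat z\in V$ that has these gaps on a spanning tree of $\mathcal H_1$. It checks that the flag is down, that $|\hat z|\le q/\Lambda$, that all $N_e$ are admissible and at most $n$, and that $\hat J\succeq\nu L$. If any check fails, it *restarts*: it lowers the flag, sets every $N_e=\nu$, and executes $-\hat z$.

*Task 2: Newton updates.* At a later reporting call, a participant with no outstanding packet opens a *packet*. This consists of its next $p=p(N_e)$ usable activations. The link computes
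$$G_e=\sum_{\text{packet}}\psi\big(y_{e,t}-q[\bar y/q]\big),$$
where $\bar y$ is the first batch mean in the slot of $t$. At the first reporting call it attends after completing the packet, it submits $\hat G_e$. This is $G_e$ clipped to $\pm\omega^2\sqrt p$ and rounded to a multiple of $\sqrt p/\Lambda^2$. Submitting a clipped value raises the flag. A packet is outstanding until it has been processed.

Session $j$ is an *update session* if $D$ divides $j$ and at least $D$ more sessions follow in the epoch. In it, the coordinator adds $p(N_e)$ to $N_e$ for each submitted, unprocessed packet. With the new $\hat J$, it executes
$$u_j=-\hat J^{-1}\sum_eh_e\hat G_e ,\tag{5}$$
where the sum runs over these packets.

*Task 3: steering the average.* Let $v^\circ_{e,s}$ be the move without its fine part. Let $\hat k_{e,j}$ be the gap reading in reporting slot $j$, rounded to a multiple of $q$. For each $j\ge2$ other than the last, define
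$$R_{e,j}=\mathbf 1_{\{e\in\mathcal H_j\}}\tau_j\hat k_{e,j}L_{\mathcal H_j}^{-1}h_e-h_e\sum_{t_j\le s<t_{j+1}}(t_{j+1}-1-s)v^\circ_{e,s}.\tag{6}$$
For every link, the coordinator stores the participant set of the last reporting call that the link attended. Hence a participant in reporting call $j$ knows its own $R_{e,i}$ for all $2\le i<j$. It reports the change in $[\sum_{2\le i<j}R_{e,i}/b]$ since its previous report.

In version (a), for each update session $i$, put $Q_j=t_iu_i/D$ for $i\le j<i+D$. All other $Q_j$ are zero. In version (b), every $Q_j$ is zero.

The coordinator keeps an integer vector $\hat Y$, initially zero, to which it adds the reports. For each update session $i$ and $1\le l\le D$, it also subtracts $[lQ_i/b]-[(l-1)Q_i/b]$ at reporting call $i+l$. Entries of the reports and of $\hat Y$ are clipped to $\pm\Lambda^{11}$. In the last slot of every session, each heavy link finds $\hat Y$ in the tables it reads and pushes $a_4\operatorname{sign}(h_e'\hat Y)$.

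This completes the algorithm. The memory $\sigma$ holds the flag, the counts, the test reports, the submitted packets, the data of the last update, the participant sets, $\hat Y$, and the integer vector for $\varrho$. It takes at most $\Lambda^{O(1)}$ values, and so does each report, with an exponent that does not depend on $W$ or $\kappa$. Choose $C_0$ so that there are at most $W$ tables. Whenever an instruction is undefined or a value is out of range, a default value in range is used.

### 2.3 Convergence

Call an epoch *good* if the following hold for every link $e$.

- **G1.** Any $\Lambda^5$ consecutive slots include a reporting slot. So do any $\Lambda^5$ consecutive terms of the sequence of slots in which $e$ is heavy.
- **G2.** For every $t$ in the epoch, if $e$ has $A$ activations in $[n,t)$, at most $2A/\Lambda+\Lambda^2\ell$ of them lie in sessions.
- **G3.** Consider the activations of $e$ in the epoch, its usable activations, and its other activations. Over any run of $l$ consecutive terms of one of these three sequences, the sums of $\xi$, $\psi(\xi)$ and $\psi'(\xi)-1$ have modulus at most $\omega\sqrt l$.
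- **G4.** $\sum_{s<2n}|\xi_{e,s}|\le n^2$.

An epoch is *regular* if it and its predecessor are good. Until Section 3.1, we assume A1) and A2).

**Lemma 2** In every slot, the heavy links connect all nodes. For every $M$, epoch $g$ is good with probability $1-O(n^{-M})$.

**Proof** A slot contains at least $c\nu\Lambda$ disjoint windows from A1). Every cut is crossed in each window. Some link of the cut is therefore active at least $c\nu\Lambda/m\ge(2m+1)\nu$ times.

From any $\Lambda^5$ slots, we can select $\Lambda^3/4$ that are more than $\Lambda^2$ apart and avoid the first and last $\Lambda$ slots of the epoch. These are reporting slots independently, each with probability at least $\Lambda^{-2}/4$. So one instance of G1 fails with probability at most $e^{-\Lambda/16}$.

In G2, charge to each marked slot the activations in $[n,t)$ that fall in the $\Lambda$ slots beginning with it. The charges are independent, are at most $\Lambda\ell$ each, and have total mean at most $A/\Lambda$. The exponential Markov inequality with parameter $1/(\Lambda\ell)$ bounds the failure probability by $e^{-\Lambda}$.

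The runs in G3 are determined by the signal and the seed. Hence G3 follows from the Marcinkiewicz–Zygmund and Markov inequalities, and G4 from Markov's inequality, with arbitrarily high moments. There are $O(n^2)$ events in all. □

**Lemma 3** Let $\eta$ be small enough, depending only on $\mathcal G$. Consider a cleaning slot with unit at most $a$, and a vector $X\in V$ that starts at $X_0$ and is changed by the moves. Suppose that each reading lies within $a$ of the interval spanned by the earlier values of $h_e'X$ in the slot. Then $|X|\le2|X_0|+Ca$ throughout the slot, and $|X|\le(1-c)|X_0|+Ca$ at its end.

**Proof** Let $\mu$ be the largest value of $|X-X_0|$ so far. Each move equals $\eta h_e'X_0+O(\eta\mu+a)$, and there are at most $m$ moves. Thus $\mu\le C(\eta|X_0|+a)$. The final value is $(I-\eta L_{\mathcal H})X_0+O(\eta^2|X_0|+a)$, where $\mathcal H$ is the connected set of heavy links. □

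All moves outside S1 are bounded. Applying Lemma 3 to the slots of S1, with $a$ increased by the largest noise so far in the slot, gives on every sample path
$$|\tilde x_t|\le C\Big(t+\sum_{s<t}\sum_e|\xi_{e,s}|\Big).\tag{7}$$
The finitely many early slots affect only $C$.

**Lemma 4** In a regular epoch, the following hold.

1) All participants of a call compute the same $\sigma$, from all the reports of the preceding call.

2) In a reporting slot, each gap reading is within $\omega/\sqrt\nu$ of the gap at the start of the slot.

3) At all times $|\tilde x_t|\le Ca_4$. In the pause after a session, $\tilde x_t$ equals the displacement caused by that session's pushes, plus $O(a_4/\Lambda)$.

**Proof** At most $m-1$ batches of a link are interrupted by the move of another link. In a good epoch, each remaining batch mean is within $\omega/\sqrt\nu<q$ of the gap then in force. A median lies between values taken on these uninterrupted batches.

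Consider any exchange in a good epoch. By (7) and G4, it begins with $|\tilde x|\le Cn^2$. By Lemma 3, S1 ends with $|\tilde x|\le Ca_2$. Let $X$ be $\tilde x$ minus the displacement caused by the words of S2. As long as $|X|\le Ca_2=Ca_3/\Lambda$, the gap modulo $a_3$ is $h_e'X$. This proves 2), since a reporting slot has no fine moves.

By induction over the moves, Lemma 3 applies to $X$ throughout S3, which ends with $|X|\le Cq$. During S4, each gap equals (4) at scale $a_3$, plus $O(a_2)$, plus a multiple of $a_3Z$. So the words of S2 are read correctly.

After S4, each gap is congruent modulo $a_2$ to (4) at scale $a_1$, plus $O(q)$. This remains true through a pause and through the next S1 and S2. So the words of S4 are also read correctly. The argument holds across the boundary between good epochs, because the scales are powers of two that change by bounded factors. These bounds on the state also give 3).

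For 1), fix a row written at the start of a call. After each writing slot, consider the nodes touched by links that wrote this row in that slot. The next heavy set is connected and spanning, so this set of nodes grows until it contains all nodes, and then stays complete. Every participant of the next call therefore receives every row. All participants thus merge to the same table, whatever happened before. Agreement holds from the second call of the preceding good epoch onward. □

**Theorem 1** Under A1) and A2), both versions of the algorithm satisfy $|x_t-\beta\mathbb 1|=O(t^{-\gamma/2})$. This holds w.p.1, and in every $L^p$, $p<\infty$, uniformly for bounded $\theta$.

**Proof** In regular epochs, use Lemma 4 and (2). Lemma 2 and the Borel–Cantelli lemma give the first assertion. Lemma 2, (7) and Hölder's inequality give the second. □

## 3 Asymptotic efficiency

Let $\mathbb L$ be the lattice of vectors in $V$ whose gaps are all integers. Consider a regular epoch. On the tree used in Task 1, the gaps of $\tilde x_{t_1}-\hat z$ are within $2\omega/\sqrt\nu$ of multiples of $q$. Hence, at the end of the first session, $\tilde x=z+k$ with $k\in q\mathbb L$ and $|z|\le2q/\Lambda$. After a restart, we even have $|z|\le C\omega/\sqrt\nu$.

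All moves other than fine moves are multiples of $q$. From then on we may therefore write
$$\tilde x_t=z_t+k_t+\varphi_t,\qquad k_t\in q\mathbb L .\tag{8}$$
Here $\varphi_t=O(q)$ is the displacement caused by the fine moves of the current session. It is added to $z$ when the session ends. We regard $\hat J$ as changing at that same moment, and the activations in the processed packets as becoming *used*. Since each link has $O(\Lambda g)$ packets, $z$ has $O(\Lambda g)$ jumps in an epoch.

**Lemma 5** In a regular epoch, after the first session, the following hold.

1) Each jump of $z$ and each $u_j$ has $\hat J$-norm at most $\Lambda^{-3/8}$. The norms of the jumps sum to at most $\Lambda^{5/8}$, and $|z|\le3q/\Lambda$.

2) As long as no clipped packet has been used, the change in $\hat Jz$ since the first session is
$$-\sum_eh_e\Big(\sum_{\text{used}}\psi(\xi_{e,s})+\varepsilon_e\Big),\qquad|\varepsilon_e|\le\Lambda^{-1/3}\sqrt{N_e}.$$

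**Proof** Put $\rho_e=h_e'\hat J^{-1}h_e$. Then $\rho_e\le\min(1/N_e,1/\nu)$. For $p=p(N_e)$, this gives
$$p\rho_e\le1/\Lambda,\qquad p\sqrt{\rho_e}\le\sqrt{N_e}/\Lambda.\tag{9}$$
By (5) and clipping, $|u_j|_{\hat J}\le C\omega^2\Lambda^{-1/2}=C\Lambda^{-2/5}$. The execution error is $O(n^{-10})$, and there are $O(\Lambda g)$ jumps. Since $\hat J\succeq\nu L$, the Euclidean variation of $z$ is at most $C\Lambda^{5/8}q/\Lambda^2\le q/\Lambda$. This proves 1).

It follows that the rounding in Task 2 recovers $h_e'k$ exactly, so
$$G_e=\sum_{\text{packet}}\psi(h_e'z_s+\xi_{e,s}).$$
Let $d$ be the value of $h_e'z$ just before the packet is used. By (5), using the packet adds $h_e(pd-\hat G_e)$ to $\hat Jz$, apart from an execution error of $O(n^{-9})$.

Split the packet into $l$ runs on which $z$ is constant, and put $\Delta=p\max_s|h_e'z_s-d|$. Taylor's formula, G3 and $|h_e'z_s|\le q$ give
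$$G_e=\sum\psi(\xi_{e,s})+pd+O\big(\Delta+lq\omega\sqrt p+qp|d|\big).$$
If $G_e$ is not clipped, this implies $p|d|\le C(\omega^2\sqrt p+\Delta+lq\omega\sqrt p)$. Using $q\le\Lambda^{-2}$, we obtain
$$\hat G_e-pd=\sum\psi(\xi_{e,s})+O\big(\Delta+l\omega^2\Lambda^{-2}\sqrt p\big).$$

The packets of one link have disjoint lifetimes, and $|h_e'u|\le\sqrt{\rho_e}\,|u|_{\hat J}$ for every $u$. By (9) and 1), their values of $\Delta$ sum to at most $\Lambda^{-3/8}\sqrt{N_e}$. Their values of $l$ sum to $O(\Lambda g)$. This proves 2). □

The lattices $q\mathbb L$ increase with $g$, and $z$ stays much smaller than $q$. If the next epoch is also good, its test therefore gives $\hat z=z+O(\omega/\sqrt\nu)$. If there is no restart, the decomposition (8) continues unchanged.

We next show that almost all information is used. Put $M_e=n^{1-\delta}+N_e$.

**Lemma 6** At any time $t$ in a regular epoch, at most $CM_e/\Lambda$ activations of $e$ in $[n,t)$ are unused. The sum of $\psi(\xi)$ over them has modulus at most $\Lambda^{-1/3}\sqrt{M_e}$. At the end of the epoch, $\hat J\succeq cn^{1-\delta}I$.

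**Proof** Let $A_e$ count all activations of $e$ in $[n,t)$, and $U_e$ the unused ones. Slots in which $e$ is not heavy contain at most $C\nu n/\ell\le Cn^{1-\delta}/\Lambda$ activations. With G2, the number of activations that are not usable is at most $C(n^{1-\delta}+A_e)/\Lambda$.

The usable but unused activations form $O(\Lambda g)$ runs. During such a run, the link waits at most three times to attend a reporting call, and at most twice for an update session or the end of the epoch. By G1, these waits account for at most $CD\Lambda^5\ell\le Cn^{1-\delta}\Lambda^{-3}$ activations per run. The last run may also contain an outstanding packet, of size at most $1+N_e/\Lambda$.

Since $A_e\le N_e+U_e$, we get $U_e\le CM_e/\Lambda$. Applying G3 to the activations that are not usable, and separately to each of these runs, bounds the sum of scores by $Cg\omega\sqrt{M_e/\Lambda}$.

Finally, $A_e\le2N_e+Cn^{1-\delta}/\Lambda$. At the end of the epoch, A1) gives $\sum_eA_eh_eh_e'\succeq cn^{1-\delta}I$. The last assertion follows. □

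**Lemma 7** There is a constant $C_1$ with the following property. If $g_0$ is large and epochs $g_0,\dots,g_*$ are good, then every epoch $g$ with $C_1g_0\le g\le g_*$ has no restart, no clipped packet, and $\hat J\succeq cn^{1-\delta}I$.

**Proof** Let $g_0<g_1\le g\le g_*$, and suppose that epochs $g_1+1,\dots,g$ have no restart. Because of the flag, no clipped packet was submitted in epochs $g_1,\dots,g-1$. Let $w_1$ be the value of $\hat Jz$ after the first session of epoch $g_1$.

By G3 and the Cauchy–Schwarz inequality, the used scores of $e$ in one epoch sum to $O(\omega\sqrt{\Lambda gN_e})$. The matrix $\hat J$ is nondecreasing, and $\omega\sqrt\Lambda$ grows geometrically. Summing Lemma 5 over the epochs therefore gives
$$|z|_{\hat J}\le|w_1|_{\hat J^{-1}}+C\omega\sqrt{\Lambda g}\tag{10}$$
in epoch $g$, up to the first submission of a clipped packet.

Suppose that
$$|w_1|_{\hat J^{-1}}\le C\omega\quad\text{in epoch }g.\tag{11}$$
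Since $\psi$ is Lipschitz, (9) and (10) show that the first clipped packet would satisfy
$$|G_e|\le\omega\sqrt p+Cp\max_s|h_e'z_s|\le C\omega\sqrt{gp}<\omega^2\sqrt p .$$
So there is no such packet. At the end of the epoch, (10) gives $|z|\le C\omega\sqrt{\Lambda g/\nu}=o(q/\Lambda)$. The counts are admissible and at most $2n$. By Lemma 6, $\hat J\succeq cn^{1-\delta}I$, and $\nu=o(n^{1-\delta})$. Hence epoch $g+1$, if good, has no restart.

If epoch $g_1$ begins with a restart, then $|w_1|_{\hat J^{-1}}\le C\omega$ in that epoch and afterwards. So (11) holds, and by induction there is no later restart.

It remains to treat the case with no restart in epochs $g_0+1,\dots,\lceil4g_0/\gamma'\rceil$. Take $g_1=g_0+1$. Then $|w_1|\le C2^{g_0}$ and $\hat J\succeq\nu L\succeq c2^{\gamma'g}I$, so (11) holds for $g\ge4g_0/\gamma'$. The same induction applies. □

**Lemma 8** In an epoch covered by Lemma 7, put
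$$Y_j=\sum_{t_2\le s<t_j}k_s-\sum_{2\le i<j}Q_i .$$
Then $|Y_j|\le C\Lambda^{10}b$ for all sessions $j\ge2$.

**Proof** By Lemmas 4 and 5, $\hat k_{e,j}=h_e'k_{t_j}$. The first terms of (6) therefore sum to $\tau_jk_{t_j}$, and
$$\sum_eR_{e,j}=\sum_{t_j\le s<t_{j+1}}k_s .$$

We have $\Lambda^2\ell\le\tau_j\le\Lambda^5\ell$, and all gaps and moves are $O(a_4)$. So each slot in which $e$ is heavy contributes $O(\Lambda^5b)$ to (6), and other slots contribute nothing. By G1, the unreported total of each link is $O(\Lambda^{10}b)$. In particular, no report is clipped. Rounding the $Q_i$ costs $O(b)$ for each nonzero update. Thus, as long as $\hat Y$ has not been clipped,
$$|b\hat Y-Y_j|\le C\Lambda^{10}b\quad\text{after reporting call }j.\tag{12}$$

By Lemmas 5 and 7, $|u_i|\le Cn^{-(1-\delta)/2}$. In version (a), (3) then gives $|Q_j|\le Cb$. Sessions occupy a fraction at most $2/\Lambda$ of $[t_j,t_{j+1})$. Let $\mathcal H$ be the heavy set of the last slot of session $j$. Lemma 4 gives
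$$Y_{j+1}-Y_j=-\tau_ja_4\Big(\sum_{e\in\mathcal H}h_e\operatorname{sign}(h_e'\hat Y)+O(1/\Lambda)\Big).$$

By (12) and the connectivity of $\mathcal H$, the inner product of $Y_j$ with the bracket is at least $c|Y_j|-C\Lambda^{10}b$. Also $\tau_ja_4\le\Lambda^5b$. Hence $|Y_j|$ decreases whenever it exceeds a fixed multiple of $\Lambda^{10}b$, and every step is $O(\Lambda^5b)$. Starting from $Y_2=0$, induction proves the bound and shows that $\hat Y$ is never clipped. □

For version (b), we need a modified average. Let $F_t$ be the displacement caused by all fine moves before time $t$, and $F_t^\circ$ the part due to completed sessions. Define
$$\hat x_t=\bar x_t-\frac1t\sum_{s\le t}F_s+F_t^\circ.\tag{13}$$
This output is link-local. Each link averages its other moves and counts its completed fine moves in full.

**Theorem 2** Assume A2).

(a) Let $0\le\delta<1/3$ and $0<\gamma<1-3\delta$. For every signal satisfying A1), version (a) gives
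$$J_t^{1/2}\big(\bar x_t-\beta\mathbb 1-\zeta_t\big)=O(t^{-c})$$
for some $c>0$. This holds w.p.1, and in every $L^p$, $p<\infty$, uniformly for bounded $\theta$. In particular, $J_t^{1/2}(\bar x_t-\beta\mathbb 1)$ converges to $N(0,I)$ in distribution and in all moments, and $\mathcal R(\bar x)=1$.

(b) Let $0\le\delta<1/2$ and $0<\gamma<1-2\delta$. The same conclusions hold for version (b) with the output (13).

**Proof** Let $t$ lie in epoch $g$. Put $g_2=\lfloor g/10\rfloor$, $n_2=2^{g_2}$ and $g_0=\lfloor g_2/C_1\rfloor$. By Lemma 2, epochs $g_0,\dots,g$ are all good with probability $1-O(n^{-M})$ for every $M$. We work on this event. Lemmas 5–8 then apply to epochs $g_2,\dots,g$.

*Step 1: $z_t$ is efficient.* By Lemma 6, the total number of activations of $e$ before $t$ differs from $N_e$ by $O(n^{-c}M_e)$. Since $\sum_eM_eh_eh_e'\preceq C\hat J$,
$$(1-Cn^{-c})\hat J\preceq J_t\preceq(1+Cn^{-c})\hat J.\tag{14}$$
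At time $n_2$, both $\hat Jz$ and the accumulated scores are $O(n^{1/5})$, the latter by G4. Summing Lemmas 5 and 6 over the epochs gives
$$\hat Jz_t-J_t\zeta_t=O(n^{1/5})+\sum_eh_e\,O\big(n^{-c}\sqrt{M_e}\big).$$
Because $\delta<1/2$, the right side has $\hat J^{-1}$-norm $O(n^{-c})$. With (14),
$$|z_t-\zeta_t|_{J_t}\le Cn^{-c}\big(1+|\zeta_t|_{J_t}\big).\tag{15}$$

*Step 2: in version (a), the average follows $z_t$.* By (7) and G4, the times before $n_2$ contribute $O(n^{3/10})$ to $\sum_{s\le t}\tilde x_s$. For later times, use (8). In one epoch, the terms $\varphi_s$ sum to $O(\Lambda^2g\ell q)=O(\Lambda^{10}b)$. Summation by parts gives
$$\sum_{s=n_2}^tz_s=tz_t-(n_2-1)z_{n_2}-\sum_{s=n_2}^{t-1}s(z_{s+1}-z_s).$$

A nonzero jump equals $u_i+O(n^{-10})$ and occurs within $\Lambda\ell$ steps of $t_i$. So the part of the last sum belonging to one epoch is $\sum_it_iu_i+O(\Lambda^{10}b)$, summed over its completed updates.

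By Lemma 8 and G1, the sum of $k_s$ over that epoch, up to $t$, is $\sum_jQ_j+O(\Lambda^{10}b)$. Here $j$ runs over the sessions with $t_{j+1}\le t$. These $Q_j$ cancel the terms $t_iu_i$, except possibly for a fraction of the latest completed update $u$ of epoch $g$. By (2),
$$\bar x_t-\beta\mathbb 1=z_t-\vartheta u+O(n^{-1/2-c}),\qquad0\le\vartheta\le1 .$$
By Lemma 5 and (14), $|u|_{J_t}\le C\Lambda^{-3/8}$. Since $J_t\preceq CnI$, we conclude that $|\bar x_t-\beta\mathbb 1-z_t|_{J_t}=O(n^{-c})$.

*Step 3: version (b).* For $n_2\le s\le t$, we have $\tilde x_s-F_s+F_t^\circ=k_s+z_t$. The earlier terms sum to $O(n^{3/10})$. Lemma 8 with $Q_j=0$ gives $\hat x_t-\beta\mathbb 1=z_t+O(n^{-1/2-c})$.

Combine Step 2 or Step 3 with (15), and recall that $|\zeta_t|_{J_t}$ has bounded moments. The exceptional event is handled by (7) and Hölder's inequality. This proves the $L^p$ bounds, with $c$ independent of $p$. Taking $p$ large and applying the Borel–Cantelli lemma gives the bound w.p.1, with a smaller $c$. □

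### 3.1 Linear algorithms and optimality

Call a link-local algorithm and its output *linear* if $v_{e,t}$ and $f_{e,t}$ are linear in the measurements of $e$. The coefficients may depend on $e$, $t$, the seed and the activation times of $e$. This class includes the additive-noise algorithm of [1], with arbitrary stepsizes, momentum terms and averaging weights.

**Theorem 3** Assume A2), and let $\mathcal G$ be the complete graph on $r$ nodes. For every linear link-local algorithm and output, there is a signal such that every $E_t$ connects all nodes and $\mathcal R\ge r/10$.

**Proof** Put $\alpha=r/10$. By Lemma 1, we may assume $\alpha>1$. Let $P$ be a Hamiltonian path, and let $H$ have the rows $h_e'$, $e\in P$. Then $HL_P^{-1}H'=I$ and $\chi:=\operatorname{tr}L_P^{-1}=(r^2-1)/6$.

Suppose that $\mathcal R<\alpha$ for the constant signal $P$. For this signal, linearity gives
$$\hat x_t-\beta\mathbb 1=\theta-\sum_{s<t}B_{t,s}(H\theta+\xi_s),$$
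where $B_{t,s}$ depends only on the seed.

Take $t=\lceil4\alpha n\rceil$. Let $B_1$ and $B_2$ be the sums of $B_{t,s}H$ over $s<n$ and over $n\le s<t$. Let $V_1$ and $V_2$ be the contributions of the corresponding noises to the mean square error. Put $\|B\|_*^2=E\operatorname{tr}(BL_P^{-1}B')$. The noise variance is at least one, since the Fisher information is one. The Cauchy–Schwarz inequality therefore gives
$$V_1\ge\|B_1\|_*^2/n,\qquad V_2\ge\|B_2\|_*^2/t .$$

For large $n$, the mean square error is at most $\alpha\chi/t$ on the unit ball. Hence $\|I-B_1-B_2\|_*\to0$ and $\|B_1\|_*^2\le\chi/4$. As $\|I\|_*^2=\chi$, we get
$$V_2\ge(1-o(1))\frac{\chi}{16\alpha n}.$$

Now keep $P$ active at all times, and activate all other links except during the intervals $[n_j,\lceil4\alpha n_j\rceil)$, where $n_{j-1}=o(n_j)$. The links of $P$ use the same coefficients as before. During such an interval, the other links neither measure nor move. The noise of the interval therefore contributes the same $V_2$ at its end. At that time, $\operatorname{tr}J_t^{-1}\le(1+o(1))(r-1)/(rn_j)$. Thus
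$$\mathcal R\ge\frac{r\chi}{16\alpha(r-1)}=\frac{r(r+1)}{96\alpha}>\alpha .\qquad□$$

### 3.2 Optimal convergence rates

We now show that the ranges in Theorem 2 are imposed by the problem itself.

**Theorem 4** Assume A2).

(a) For each $0<\delta<1$, there is a signal satisfying A1) with the following property. If an algorithm, even a centralized one that knows the signal, satisfies
$$\sup_{|\theta|\le1}E|x_t-\beta\mathbb 1|^2=o(t^{3\delta-1}),$$
then $\mathcal R(\bar x)=\infty$.

(b) If $r\ge3$, there is a signal satisfying A1) with $\delta=1/2$ for which every link-local output has $\mathcal R>1$.

For $\delta\ge1/3$, part (a) applies to every algorithm that reaches consensus in mean square, uniformly for $|\theta|\le1$. For $0<\delta<1/3$, it excludes $\gamma>1-3\delta$. For $\delta=0$, Lemma 1 excludes $\gamma>1$.

**Proof** (a) Choose integers $n_j$ with $n_j^{1-\delta}\ge2n_{j-1}$. Activate all links at the times $\lfloor i^{1/(1-\delta)}\rfloor$ and throughout the intervals $[n_j,2n_j]$. Activate none at other times. Then A1) holds.

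Let $\|\cdot\|$ be the $L^2$ norm under the prior of Lemma 1. For $n=n_j$, we have $J_n\preceq Cn^{1-\delta}I$, so
$$\|\bar x_n-\beta\mathbb 1\|\ge cn^{-(1-\delta)/2}.$$
Fix $M$ and put $t=n+\lceil Mn^{1-\delta}\rceil$. The states between $n$ and $t$ contribute to $\bar x_t-\beta\mathbb 1$ a vector of norm
$$o\big(n^{-\delta}n^{(3\delta-1)/2}\big)=o\big(n^{-(1-\delta)/2}\big).$$
Hence $\|\bar x_t-\beta\mathbb 1\|\ge(c-o(1))n^{-(1-\delta)/2}$. On the other hand, $\operatorname{tr}J_t^{-1}\le C/(Mn^{1-\delta})$. Thus $\mathcal R(\bar x)\ge cM$ for every $M$.

(b) Take a spanning tree $S$ and a link $e$ ending at a leaf. Activate $S$ at the times $i^2$. For $i$ in a very sparse sequence, activate $e$ alone at all times strictly between $i^2$ and $(i+1)^2$. For such $i$, put $s=i^2+1$ and $t=(i+1)^2$. Then
$$J_s=iL_S+o(i),\qquad J_t=i(L_S+2h_eh_e')+o(i).$$

Let $\Pi$ be the orthogonal projection onto $h_e^\perp$. The vector $\Pi(\hat x_t-x_1)$ does not involve $f_{e,t}$, so it depends only on the seed and the measurements before $s$. Applying Lemma 1 at both times gives
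$$E|\hat x_t-\beta\mathbb 1|^2\ge\operatorname{tr}\Pi(J_s+c_0I)^{-1}+\operatorname{tr}(I-\Pi)(J_t+c_0I)^{-1}.$$
Since $h_e'L_S^{-1}h_e=1$, the rank-one inversion formula shows that the right side equals
$$\operatorname{tr}J_t^{-1}+\frac{2}{3i}\big|\Pi L_S^{-1}h_e\big|^2+o(1/i).$$
Up to sign, $L_S^{-1}h_e$ is the indicator of the leaf minus $\mathbb 1/r$. For $r\ge3$, this is not a multiple of $h_e$. As $\operatorname{tr}J_t^{-1}=O(1/i)$, we obtain $\mathcal R>1$. □

## 4 Examples

**Example 1** Let the topology be driven by a finite Markov chain, as in [6], independent of the noise and the seed. Suppose that the chain is irreducible and that the union of its graphs is connected. Then A1) holds w.p.1 for every $\delta>0$, and $J_t/t$ converges to the mean Laplacian $\bar L$. By Theorem 2, $\sqrt t(\bar x_t-\beta\mathbb 1)$ converges in distribution to $N(0,\bar L^{-1})$.

If each graph is connected, the chain may slow down in any manner, for instance with transition probabilities of order $1/t$. Then $J_t/t$ need not converge. The same algorithm, without retuning, attains the bound $J_t^{-1}$ along each realization.

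**Example 2** The complete graph on four nodes is the union of the link-disjoint paths $1$–$2$–$3$–$4$ and $3$–$1$–$4$–$2$. Let them alternate over periods of rapidly increasing length. Consider the times $t$ at which each path has been active for half of the past.

Each path has $\operatorname{tr}L_P^{-1}=5/2$. Estimating efficiently from each path and averaging the two results therefore gives a mean square error asymptotic to $5/(2t)$. However, $J_t\sim2tI$, so the iterate average in Theorem 2 has error asymptotic to $3/(2t)$. It obtains this gain although no link of one path is ever active together with a link of the other.

## 5 Conclusions

Under A1) and A2), iterate averaging can attain the centralized Cramér–Rao bound without any statistical model of the switching. With a first stage that converges in mean square, this is possible for all signals exactly when $\delta<1/3$. With a general link-local output and at least three nodes, it is possible exactly when $\delta<1/2$. Linear link-local algorithms cannot achieve it in general.

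The boundary rate $\gamma=1-3\delta$ is not settled here. Our proofs also leave open whether the shared seed can be removed, and whether the results extend to state-dependent switching or to the mixing and nonadditive noise of [1].

## References

[1] G. Yin, L. Y. Wang, Y. Sun, D. Casbeer, R. Holsapple, D. Kingston. Asymptotic optimality for consensus-type stochastic approximation algorithms using iterate averaging. *Journal of Control Theory and Applications*, 2013, 11(1): 1–9.

[2] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992, 30(4): 838–855.

[3] D. Ruppert. *Efficient Estimations from a Slowly Convergent Robbins–Monro Process*. Technical report, Cornell University, 1988.

[4] S. Kar, J. M. F. Moura. Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise. *IEEE Transactions on Signal Processing*, 2009, 57(1): 355–369.

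[5] M. Huang, S. Dey, G. N. Nair, J. H. Manton. Stochastic consensus over noisy networks with Markovian and arbitrary switches. *Automatica*, 2010, 46(10): 1571–1583.

[6] G. Yin, Y. Sun, L. Y. Wang. Asymptotic properties of consensus-type algorithms for networked systems with regime-switching topologies. *Automatica*, 2011, 47(7): 1366–1378.

[7] G. Chen, L. Y. Wang, C. Chen, G. Yin. Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises. *IEEE Transactions on Automatic Control*, 2017, 62(12). arXiv:1510.07021.

[8] S. Kar, J. M. F. Moura, H. V. Poor. Distributed linear parameter estimation: asymptotically efficient adaptive strategies. *SIAM Journal on Control and Optimization*, 2013, 51(3). arXiv:1109.4960.

[9] A. Simões, J. Xavier. FADE: fast and asymptotically efficient distributed estimator for dynamic networks. arXiv:1807.11878, 2018.

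[10] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968, 6(1): 131–147.

[11] S. Mitter, A. Sahai. Information and control: Witsenhausen revisited. *Learning, Control and Hybrid Systems*. London: Springer, 1999: 281–293.

[12] Y. Dieudonné, S. Dolev, F. Petit, M. Segal. Deaf, dumb, and chatting robots. arXiv:0902.3549, 2009.

[13] G. Chen, D. Gündüz. The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

[14] F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010: 513–522.

[15] A. Kashyap, T. Başar, R. Srikant. Quantized consensus. *Automatica*, 2007, 43(7): 1192–1203.

[16] V. Fabian. Asymptotically efficient stochastic approximation; the RM case. *The Annals of Statistics*, 1973, 1(3): 486–495.

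[17] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley, 1968.
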